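\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qed}{\hfill$\square$}

\title{Trap-free quantum EigenGame at polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational eigensolvers, including the quantum EigenGame for excited states, can stall at local optima.
The known ways to exclude such traps for all Hamiltonians use exponentially many parameters.
We show that linearly many suffice if the players use mixed strategies.
Any circuit with $m$ Pauli rotations can be turned into one with $11m+9$ parameters that, for every Hamiltonian, has the same optimal energy and no local optimum other than the global ones.
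If the circuit can express the eigenstates, every local equilibrium of the game then consists of eigenstates, and parallel $0^\text{th}$-order play reaches them from every initialization.
For local Hamiltonians, a second polynomial-size construction makes plain gradient ascent converge to an $\varepsilon$-optimal state from almost every initialization.
We also prove, for arbitrary circuits, that removing all traps with few parameters forces both highly mixed states and very flat saddles.
The convergence results are asymptotic and give no polynomial running time.
\end{abstract}

\section{Introduction}

The Variational Quantum Eigensolver (VQE) \cite{peruzzo} tunes the angles of a circuit to optimize an energy.
Its landscape is non-convex.
Optimizing it is NP-hard \cite{bittel}, and for wide classes of shallow circuits almost all local optima are poor \cite{anschuetz}.

The established remedy is overparameterization.
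Lee et al.\ \cite{lee} remove the local optima of generic MaxCut instances with exponentially many commuting rotations.
You et al.\ \cite{you} prove convergence from a random start once the number of parameters is polynomial in the dimension of the space that the circuit explores.
Larocca et al.\ \cite{larocca} relate the threshold to the dimension of the dynamical Lie algebra.
Wiedmann et al.\ \cite{wiedmann} obtain landscapes whose suboptimal critical points are strict saddles, using about $4^q$ parameters on $q$ qubits, and Qin \cite{qin} works directly on the unitary group.
For circuits that explore the whole Hilbert space, all of these counts are exponential in $q$.

\textbf{This paper's focus: the ansatz of the quantum EigenGame.}
Quiroga, Han and Kyrillidis \cite{quiroga} adapt EigenGame \cite{gemp} into QuantumGame, an alternative to variational deflation \cite{higgott} for excited states.
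Their Theorem~2 asserts convergence independent of initialization for a sufficiently expressive ansatz.
It rests on a lemma, stated without proof, that bounds the angular error by the norm of the parameter gradient.
They leave parallel play and the removal of assumptions as future work.

The game makes a strong demand on an ansatz.
Each player optimizes a nonlocal observable that changes whenever an earlier player moves, so the ansatz should be free of traps for \emph{all} observables at once.
We ask whether an expressive circuit of polynomial size can have this property.

\textbf{Motivation and our contributions.}
The answer is no for pure states and yes for mixed states.
\begin{itemize}[leftmargin=*]
\item \textit{Removing all traps}: Every circuit with $m$ rotations has a mixed version with $11m+9$ parameters that is trap-free for every Hamiltonian (Theorem~\ref{thm:main}).
\item \textit{Global convergence}: With this ansatz, parallel $0^\text{th}$-order QuantumGame converges from every initialization (Theorem~\ref{thm:game}). With a second ansatz, gradient ascent converges to any prescribed accuracy from almost every initialization, for every local Hamiltonian (Theorem~\ref{thm:gd} and Corollary~\ref{cor:excited}).
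\item \textit{Lower bounds}: A trap-free ansatz with $N$ parameters that spans the Hilbert space needs at least $q-\log_2(N+1)$ ancillas (Theorem~\ref{thm:rank}). The order of flatness of the saddles in Theorem~\ref{thm:main} is optimal up to a constant factor (Theorem~\ref{thm:order}).
\end{itemize}

\section{Background}

\textbf{Notation.}
The Hamiltonian $M$ is a Hermitian matrix on $q$ qubits, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $v_1,v_2,\dots$.
We always maximize.
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\textbf{Circuits and landscapes.}
A \emph{circuit ansatz} with $N$ parameters and $a$ ancillas applies fixed gates and Pauli rotations $e^{-\ii\theta_jP/2}$ to $|0\rangle$ on $q+a$ qubits.
A parameter may drive several rotations, as in QAOA.
Discarding the ancillas from the resulting state $\Psi(\theta)$ leaves a density matrix $\rho(\theta)$, with energy
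\[
F(\theta)=\tr M\rho(\theta).
\]
This is a trigonometric polynomial, so it is an analytic function on a compact torus.

A \emph{trap} is a local maximum, strict or not, that is not global.
A point $\theta$ is \emph{critical of order $t$} if
\[
F(\theta+\delta)\le F(\theta)+o(|\delta|^t)\qquad(\delta\to0).
\]
Order two means a zero gradient and a negative semidefinite Hessian.
A local maximum is critical of every order.

Both constructions start from an arbitrary \emph{base circuit} with $m\ge1$ non-identity Pauli rotations:
\[
U(\vartheta)=\prod_{j=1}^mV_je^{-\ii\vartheta_jP_j},\qquad
\sigma(\vartheta)=U(\vartheta)\sigma_0U(\vartheta)^\dagger,\qquad
f(\vartheta)=\tr M\sigma(\vartheta),\qquad f^\star=\max f .
\]
The $V_j$ are fixed circuits.
The initial state $\sigma_0$, pure or mixed, is prepared by a fixed circuit that counts towards the size.
For example, $s$ rounds of general two-qubit gates on all pairs give a base with $m=O(sq^2)$ that contains every circuit of $s$ two-qubit gates.

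\textbf{Beyond the top eigenstate.}
Let $M\succ0$, which a shift ensures.
In QuantumGame, player $r$ holds a state $\rho_r$ and maximizes
\begin{equation}\label{eq:utility}
\tr M_r\rho_r,\qquad M_r=M-\sum_{j<r}\frac{M\rho_jM}{\tr M\rho_j}.
\end{equation}
For pure states the $j$-th penalty is $|\langle\psi_r|M|\psi_j\rangle|^2/\langle\psi_j|M|\psi_j\rangle$, as in \cite{quiroga}.
For mixtures, its numerator and denominator are averaged over the players' random choices.
A \emph{local equilibrium} is a profile in which each player's parameters locally maximize that player's utility.

\section{Mixed strategies for QuantumGame}

\textbf{Why is mixing not enough?}
A mixture of several copies of the base circuit is still stuck when all copies sit in the same trap.
We add three ingredients.
First, each copy, called a \emph{candidate}, is written in polar form, so that every setting of its angles is available arbitrarily close to the origin.
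A candidate at the origin is \emph{blank}.
Second, a \emph{toll} is charged whenever no candidate is blank.
Third, the ansatz must charge this toll without knowing which states are bad for $M$.
A \emph{fallback} distribution makes this possible, because all its local maxima lie above the average energy.

\textbf{Preparing the trap-free ansatz.}
Put $n=m+1$.
The parameters are $\eta\in\R^{2m}$ and angles $\alpha_{ijl}$ with $i,l\in\{1,2,3\}$ and $0\le j\le m$.
There are $11m+9$ in total.
Define
\begin{gather*}
z_{ij}=\tfrac13\sum_{l=1}^3e^{\ii\alpha_{ijl}},\qquad s_{ij}=|z_{ij}|^2,\qquad \vartheta_{ij}=\arg z_{ij},\\
w_i=\prod_{j=0}^ms_{ij},\qquad T_i=\frac1n\sum_{j=0}^ms_{ij}^{\,n+1},\qquad \tau=\tfrac12T_1T_2T_3 .
\end{gather*}
Candidate $i$ is blank if $z_{ij}=0$ for all $j$.
Its angles are used only if $w_i>0$.
For $y\in\{0,1\}^{2m}$, define a grid point $\vartheta^y$ and a weight $\Gamma_y$ by
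\[
\vartheta^y_j=\tfrac\pi4(2y_{2j-1}+y_{2j}),\qquad
\Gamma_y(\eta)=\prod_{l=1}^{2m}\cos\!\big(2\eta_l-\tfrac\pi2y_l\big).
\]
The routine \texttt{Fallback} draws $y$ uniformly, replaces it by a fresh uniform draw with probability $(1-\Gamma_y(\eta))/2$, and returns $\vartheta^y$.
The new state $\rho(\theta)$, with $\theta=(\alpha,\eta)$, is the average of $\sigma(\vartheta)$ over the output of Algorithm~\ref{alg:sample}.

\begin{algorithm}[h]
\caption{Mixed strategy: drawing the angles for one run of the base circuit}\label{alg:sample}
\begin{algorithmic}[1]
\State With probability $\tau/2$ each, \textbf{return} a uniform grid point or \textbf{return} \texttt{Fallback}. \Comment{toll}
\State Put each $i\in\{1,2,3\}$ into a set $S$ independently, with probability $w_i$.
\State If $S=\emptyset$, \textbf{return} \texttt{Fallback}. Otherwise pick $i\in S$ uniformly.
\State With probability $\sin^2\vartheta_{i0}$, \textbf{return} \texttt{Fallback}. Otherwise \textbf{return} $(\vartheta_{i1},\dots,\vartheta_{im})$.
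\end{algorithmic}
\end{algorithm}

The algorithm is classical and never looks at $M$.
It can therefore be used with the original circuit on the original $q$ qubits.
Appendix~\ref{app:circuit} shows that it is also a circuit ansatz.

\textbf{Parallel $0^\text{th}$-order play.}
Fix a step radius $\varrho>0$, however small.
In each round all players act at once.
Player $r$ draws a uniform perturbation from the ball of radius $\varrho$ in parameter space.
The player keeps it if it raises \eqref{eq:utility}, evaluated exactly against the parents' states from the start of the round.

\textbf{Theoretical guarantees.}
We first state the positive results.

\begin{theorem}[No traps, for every Hamiltonian]\label{thm:main}
Algorithm~\ref{alg:sample} defines a circuit ansatz with $11m+9$ parameters, of size polynomial in $q$ and the size of the base circuit.
For every Hermitian $M$ on the $q$ qubits, $\max F=f^\star$, and every critical point of order $2m+2$ is a global maximum.
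In particular, there are no traps.
At every local maximum, Algorithm~\ref{alg:sample} returns a global maximizer of $f$ with probability one.
\end{theorem}

\begin{theorem}[Convergence of parallel QuantumGame for all players]\label{thm:game}
Let $M\succ0$ satisfy $\lambda_1>\dots>\lambda_k>\lambda_{k+1}$, and suppose the base circuit can prepare each of $v_1,\dots,v_k$.
Let all $k$ players use Algorithm~\ref{alg:sample}.
Then every local equilibrium has $\rho_r=v_rv_r^\dagger$ for all $r$.
For every $\varrho>0$ and every initialization, parallel $0^\text{th}$-order play gives $\rho_r\to v_rv_r^\dagger$ in probability for all $r$.
\end{theorem}

Gradient ascent can stall at a degenerate saddle, so it needs more than the absence of traps.
The next theorem provides this for local Hamiltonians, where the number $D$ of possible terms is polynomial in $q$.

\begin{theorem}[Global convergence of gradient ascent]\label{thm:gd}
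Fix a base circuit, distinct non-identity Pauli strings $Q_1,\dots,Q_D$, and $\varepsilon\in(0,1)$.
There is a circuit ansatz, of size polynomial in $q$, $D$, $1/\varepsilon$ and the size of the base, such that the following hold for every $M=\sum_ac_aQ_a$ with $|c|=1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every critical point of order two has $F\ge f^\star-\varepsilon$, and its parameters list the binary digits of base angles $\hat\vartheta$ with $f(\hat\vartheta)\ge f^\star-\varepsilon$.
\item If $\nabla F$ is $\Lambda$-Lipschitz, gradient ascent with any fixed step size in $(0,1/\Lambda)$ converges to such a point from almost every initialization.
\end{enumerate}
\end{theorem}

The weighted initial state of subspace-search VQE \cite{nakanishi} turns this into a guarantee for excited states.

\begin{corollary}[Excited states by gradient ascent]\label{cor:excited}
In Theorem~\ref{thm:gd}, suppose $\lambda_r-\lambda_{r+1}\ge g>0$ for $r\le k$, and that some $U(\vartheta)$ maps the basis states $|1\rangle,\dots,|k\rangle$ to $v_1,\dots,v_k$, up to phases.
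Take $\sigma_0=\binom{k+1}{2}^{-1}\sum_{r\le k}(k+1-r)|r\rangle\langle r|$.
Then, from almost every initialization, gradient ascent yields $\hat\vartheta$ with
\[
\sin^2\angle\big(U(\hat\vartheta)|r\rangle,\,v_r\big)\le k(k+1)\,\varepsilon/g\qquad\text{for all }r\le k .
\]
\end{corollary}

The two lower bounds hold for every circuit ansatz.

\begin{theorem}[Mixing is necessary]\label{thm:rank}
Suppose the supports of the states of a circuit ansatz span more than $(N+1)2^a$ dimensions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The ansatz has a trap for some Hamiltonian.
\item If $a=0$, then for every $\phi>0$ there is an $M\succ0$ whose top eigenstate is non-degenerate and prepared exactly by the ansatz, and which has a trap within angle $\phi$ of that eigenstate.
\end{enumerate}
\end{theorem}

By (ii), the gradient bound used in \cite{quiroga} fails for some Hamiltonian whenever a pure-state ansatz spans more than $N+1$ dimensions.
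Exact expressibility and a good starting angle do not repair it.

\begin{theorem}[Flat saddles are necessary]\label{thm:order}
Suppose a circuit ansatz, with any number of ancillas, prepares every computational basis state.
If $\binom{N+s}{s}<2^q$, then some two-local Ising Hamiltonian has a critical point of order $2s+1$ that is not a global maximum.
\end{theorem}

With $s=1$, making all critical points of order two exactly optimal takes $N\ge2^q-1$ parameters.
So Theorem~\ref{thm:gd} needs its tolerance $\varepsilon$.
With $N=O(q)$, there are suboptimal critical points of order $\Omega(q)$.
For the base $\bigotimes_je^{-\ii\vartheta_jY}|0\rangle$, which has $m=q$, this matches Theorem~\ref{thm:main} up to a constant factor.

\begin{observation}\label{obs}
Theorem~\ref{thm:gd} also needs a restricted family of Hamiltonians.
Fix any $\theta$.
The vanishing of $F$, $\nabla F$ and $\nabla^2F$ at $\theta$ imposes $\binom{N+2}{2}$ linear conditions on $M$.
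If $\binom{N+2}{2}<2^q$, a nonzero diagonal $M$ satisfies them, and it can be scaled so that $\lambda_1=\|M\|=1$.
Then $\theta$ is critical of order two with energy $0$, while a basis state has energy $1$.
\end{observation}

\textit{Proof Sketch of Theorems \ref{thm:main} and \ref{thm:gd}.}
A blank candidate can enter at radius $t$ with the best angles.
This gains order $t^{2n}$ and costs a toll of order $t^{2n+2}$, so a local maximum with a blank candidate is global.
If no candidate is blank, the fallback has positive weight, and local optimality puts its energy above the average.
The toll is then a real loss.
A convexity argument finds a move that lowers the toll at no cost, or raises the energy at the same toll.

For Theorem~\ref{thm:gd}, one block of parameters learns the coefficients of $M$ from the energy.
The circuit uses this guess to steer an idle candidate along a weak auxiliary landscape with no bad local maxima.
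The active candidate is stable only if it is nearly as good as the idle one.
Full proofs are in Appendices~\ref{app:circuit}--\ref{app:lower}.

\section{Discussion}

\textbf{Results.}
The table collects the parameter counts.
The lower bounds apply to any ansatz that must match a base containing all computational basis states.
\begin{center}
\begin{tabular}{llll}
\hline
Requirement & Hamiltonians & Parameters & \\ \hline
No traps, pure states & all & $\ge2^q-1$ & Theorem~\ref{thm:rank}\\
No traps & all & $11m+9$ & Theorem~\ref{thm:main}\\
Order-two points are optimal & Ising & $\ge2^q-1$ & Theorem~\ref{thm:order}\\
Order-two points are $\varepsilon$-optimal & all & $\Omega(2^{q/2})$ & Observation~\ref{obs}\\
Order-two points are $\varepsilon$-optimal & $D$ given terms & $\mathrm{poly}(m,D,1/\varepsilon)$ & Theorem~\ref{thm:gd}\\ \hline
\end{tabular}
\end{center}

\textbf{Earlier ideas.}
Escaping through a zero block of a homogeneous model is the argument of Haeffele and Vidal \cite{haeffele}.
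They, like Venturi et al.\ \cite{venturi}, free a block by linear dependence.
Here that would take exponentially many blocks and would still leave non-strict local optima.
The toll and the fallback are what make three blocks enough.
Adding a special neuron also removes local minima \cite{liang}, but it does so by sending them to infinity \cite{sohl}, which cannot happen on a torus.

The fallback uses the fact that local optima of Laplacian eigenfunctions beat the mean \cite{grover}.
We also use linear combinations of unitaries \cite{childs}, the transfer of local optima through open maps \cite{levin}, and, in Theorem~\ref{thm:gd}, smoothed Gibbs weights as in local entropy methods \cite{chaudhari}.
Theorem~\ref{thm:rank} is in the spirit of Kuiper's dimension bound for tight immersions \cite{kuiper}.

\textbf{Limitations.}
Our theorems assume exact values or gradients and do not bound the number of iterations.
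The gains that lead out of bad regions can be exponentially small.
This is to be expected, since the Hamiltonians covered include NP-hard ones.
The results thus also show that neither the absence of traps nor almost sure convergence to near-optimal states is, by itself, evidence of efficient training.

\section{Conclusions}

For pure-state circuits that span the Hilbert space, removing all traps takes exponentially many parameters.
With mixed strategies, a constant factor more parameters than the base circuit is enough, for all Hamiltonians at once.
This yields a parallel QuantumGame that converges from every initialization.
For local Hamiltonians, polynomial size also suffices for global convergence of gradient ascent to any inverse-polynomial accuracy.

\textbf{Future work.}
We do not know whether Theorem~\ref{thm:main} can hold when each parameter drives only one rotation.
It also remains to find families of Hamiltonians for which the escape moves are large enough to survive shot noise.

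\begin{thebibliography}{99}\small
\bibitem{peruzzo} A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. \emph{Nat. Commun.} 5, 2014.
\bibitem{bittel} L. Bittel, M. Kliesch. Training variational quantum algorithms is NP-hard. \emph{Phys. Rev. Lett.} 127, 2021.
\bibitem{anschuetz} E. Anschuetz, B. Kiani. Beyond barren plateaus: quantum variational algorithms are swamped with traps. arXiv:2205.05786, 2022.
\bibitem{lee} J. Lee, A. Magann, H. Rabitz, C. Arenz. Progress toward favorable landscapes in quantum combinatorial optimization. \emph{Phys. Rev. A} 104, 2021.
\bibitem{you} X. You, S. Chakrabarti, X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.
\bibitem{larocca} M. Larocca, N. Ju, D. Garc\'ia-Mart\'in, P. Coles, M. Cerezo. Theory of overparametrization in quantum neural networks. \emph{Nat. Comput. Sci.} 3, 2023.
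\bibitem{wiedmann} M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbr\"uggen, E. Malvetti, C. Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.
\bibitem{qin} Z. Qin. Geometric analysis of variational quantum eigensolver. arXiv:2605.27795, 2026.
\bibitem{quiroga} D. Quiroga, J. Han, A. Kyrillidis. Quantum EigenGame for excited state calculation. arXiv:2503.13644, 2025.
\bibitem{gemp} I. Gemp, B. McWilliams, C. Vernade, T. Graepel. EigenGame: PCA as a Nash equilibrium. \emph{ICLR}, 2021.
\bibitem{higgott} O. Higgott, D. Wang, S. Brierley. Variational quantum computation of excited states. \emph{Quantum} 3, 2019.
\bibitem{nakanishi} K. Nakanishi, K. Mitarai, K. Fujii. Subspace-search variational quantum eigensolver for excited states. \emph{Phys. Rev. Research} 1, 2019.
\bibitem{haeffele} B. Haeffele, R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.
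\bibitem{venturi} L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR} 20, 2019.
\bibitem{liang} S. Liang, R. Sun, J. D. Lee, R. Srikant. Adding one neuron can eliminate all bad local minima. \emph{NeurIPS}, 2018.
\bibitem{sohl} J. Sohl-Dickstein, K. Kawaguchi. Eliminating all bad local minima from loss landscapes without even adding an extra unit. arXiv:1901.03909, 2019.
\bibitem{grover} L. Grover. Local search and the local structure of NP-complete problems. \emph{Oper. Res. Lett.} 12, 1992.
\bibitem{childs} A. Childs, N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.} 12, 2012.
\bibitem{levin} E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. \emph{Math. Program.}, 2025.
\bibitem{chaudhari} P. Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. \emph{ICLR}, 2017.
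\bibitem{kuiper} N. Kuiper. Minimal total absolute curvature for immersions. \emph{Invent. Math.} 10, 1970.
\bibitem{flm} T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.
\bibitem{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{saddles} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\end{thebibliography}

\appendix

\section{Realizing the mixed strategy as a circuit}\label{app:circuit}

\begin{lemma}[Circuit form]\label{lem:circuit}
The state defined by Algorithm~\ref{alg:sample} is a circuit ansatz of polynomial size.
\end{lemma}

\textit{Proof.}
Prepare two ancillas in the uniform superposition $|u\rangle$ of three labels $l$.
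Apply $e^{-\ii\alpha_lP}$ controlled on label $l$, and record in a flag whether the ancillas are still in $|u\rangle$.
Each controlled rotation consists of two gates $e^{-\ii\alpha_lP/2}$, one of which is conjugated by a Pauli anticommuting with $P$ unless the label is $l$.
When the flag is set, the target has received
\[
\tfrac13\sum_le^{-\ii\alpha_lP}=(\operatorname{Re}z)I-\ii(\operatorname{Im}z)P=|z|\,e^{-\ii(\arg z)P}.
\]
So this gadget applies $e^{-\ii(\arg z)P}$ with a heralded probability $|z|^2$ that does not depend on the input.

For candidate $i$, run the base circuit on a separate register, replacing rotation $j$ by the gadget for $z_{ij}$.
Apply the gadget for $z_{i0}$, with $P=Y$, to one more qubit.
All flags are set with probability $w_i$.
In that event the register holds $\sigma(\vartheta_{i1},\dots,\vartheta_{im})$, and the extra qubit reads $1$ with probability $\sin^2\vartheta_{i0}$.

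For a coin of bias $T_i$, run $n+1$ fresh gadgets for each $z_{ij}$ on scratch qubits, pick $j$ uniformly, and ask that all its flags be set.
For \texttt{Fallback}, the qubits $e^{-\ii(\eta_l-\pi y_l/4)Y}|0\rangle$ have even parity with probability $(1+\Gamma_y)/2$.
Grid states are prepared by fixed rotations controlled on $y$.
Finally, swap the selected register into the output.
Deferring all measurements gives a circuit ansatz. \qed

\section{Landscape analysis and proof of the main theorem}\label{app:main}

Every $\rho(\theta)$ is a finite mixture of base states, so $F\le f^\star$.
Let $\vartheta^\star$ maximize $f$, and put $\vartheta^\star_0=0$.
Then $F=f^\star$ when $z_{1j}=e^{\ii\vartheta_j^\star}$ and the other candidates are blank.
Whenever $F=f^\star$, every state in the mixture is optimal.
It remains to treat the critical points.

If $f$ is constant, so is $F$, and there is nothing to prove.
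Assume it is not, and shift $M$ so that $\E_yf(\vartheta^y)=0$.
The energy of \texttt{Fallback} is then
\[
\beta(\eta)=\tfrac12\,\E_y\big[\Gamma_y(\eta)f(\vartheta^y)\big].
\]

\begin{lemma}[The fallback beats the average]\label{lem:fallback}
If $\beta(\eta)\le0$, then $\eta$ is not critical of order $2m$ for $\beta$.
\end{lemma}

\textit{Proof.}
In each angle, $f$ has the form $A+B\cos2\vartheta_j+C\sin2\vartheta_j$, so its values on the grid determine it.
These values are therefore not all zero.
The $\Gamma_y$ are linearly independent, so $\beta\not\equiv0$.

If $\beta(\eta)<0$, then $\partial^2\beta/\partial\eta_1^2=-4\beta>0$, and $\eta$ is not critical of order two.
If $\beta(\eta)=0$, the addition formulas give
\[
\beta(\eta+\delta)=\Big(\prod_l\cos2\delta_l\Big)\,A(\tan2\delta_1,\dots,\tan2\delta_{2m}),
\]
where $A$ is a nonzero polynomial, affine in each variable, with $A(0)=0$.
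Take a monomial of $A$ of least degree and set all other variables to zero.
Only this monomial survives.
Give its variables the values $\pm t$, with signs that make it positive.
Then $\beta\ge ct^{2m}$ for some $c>0$ and all small $t>0$. \qed

\begin{lemma}[Moves in the disc lift]\label{lem:lift}
Let $z=\frac13\sum_{l=1}^3e^{\ii\alpha_l}$.
Every $z'$ near $z$ in the closed unit disc has a preimage within $O(|z'-z|^{1/2})$ of $\alpha$.
If $z=0$, it has one within $O(|z'|)$.
\end{lemma}

\textit{Proof.}
If the three unit vectors are not collinear, the map is a submersion.
This covers $z=0$.
Otherwise, up to a permutation and a common rotation, $\alpha=(0,0,0)$ or $\alpha=(0,0,\pi)$.
Common rotations adjust $\arg z$, so only $|z|$ has to be moved.
In the first case $|z|=1$, and $(t,-t,0)$ lowers it by $\Theta(t^2)$.
In the second case $|z|=\frac13$.
Then $(t,-t,\pi)$ lowers it by $\Theta(t^2)$, and $(0,0,\pi+t)$ raises it by $\Theta(t^2)$. \qed

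\medskip
For $w_i>0$, the advantage of candidate $i$ over the fallback is
\[
h_i=\cos^2\vartheta_{i0}\,\big(f(\vartheta_{i1},\dots,\vartheta_{im})-\beta\big).
\]
Let $h_S$ be the mean of $h_i$ over $i\in S$, with $h_\emptyset=0$, and let $L=\E\,h_S$.
Algorithm~\ref{alg:sample} gives
\begin{equation}\label{eq:F}
F=(1-\tau)(\beta+L)+\tau\beta/2 .
\end{equation}
For fixed advantages, $L$ is affine in each $w_i$.
With $S'=S\cap\{1,2\}$,
\begin{equation}\label{eq:dL}
\frac{\partial L}{\partial w_3}=\E\,\frac{h_3-h_{S'}}{|S'|+1}.
\end{equation}

\begin{lemma}[A blank candidate escapes]\label{lem:blank}
If some candidate is blank and $F(\theta)<f^\star$, then $\theta$ is not critical of order $2n$.
\end{lemma}

\textit{Proof.}
Let candidate $3$ be blank, so that $\tau=0$ and $F(\theta)=\beta+\E h_{S'}$.
Set $z_{3j}=te^{\ii\vartheta_j^\star}$.
By Lemma~\ref{lem:lift}, this moves $\theta$ by $O(t)$.
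Now $w_3=t^{2n}$, $h_3=f^\star-\beta$ and $\tau=O(t^{2n+2})$.
Each $\beta+h_{S'}$ is the energy of a mixture of base states, so $h_3\ge h_{S'}$.
By \eqref{eq:F} and \eqref{eq:dL}, the energy rises by at least
$\frac13(f^\star-F(\theta))\,t^{2n}-O(t^{2n+2})$. \qed

\begin{lemma}[The toll forces a blank]\label{lem:toll}
If no candidate is blank, then $\theta$ is not critical of order $2n$.
\end{lemma}

\textit{Proof.}
Suppose it is.
Here $0<\tau\le\frac12$.
Since $2n\ge4$, Lemma~\ref{lem:lift} rules out any move of size $t$ in the discs that gains $\Omega(t^2)$.

\emph{Step 1: $\beta>0$.}
For fixed $z$, the energy is affine in $\beta$.
Its slope is the probability that \texttt{Fallback} is called, which is at least $\tau/2>0$.
Lemma~\ref{lem:fallback} gives $\beta>0$.

\emph{Step 2: $h_i\ge0$ whenever $w_i>0$.}
The phase $\vartheta_{i0}$ affects only $h_i$, whose coefficient in $F$ is positive.
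If $h_i<0$, then $\cos^2\vartheta_{i0}>0$.
A rotation by $t$ in a suitable direction lowers $\cos^2\vartheta_{i0}$ by $\Omega(t^2)$, and so raises $F$ by $\Omega(t^2)$.

Hence $L\ge0$.
A move from $(L,\tau)$ to $(L',\tau')$ with $\eta$ fixed changes the energy by
\[
(1-\tau')(L'-L)+(\tau-\tau')(L+\beta/2),
\]
and $L+\beta/2>0$.
So no move can lower $\tau$ at first order without lowering $L$.

\emph{Step 3: the radii within each candidate are equal and positive.}
If $w_i=0$, shrinking all $z_{ij}$ by a common factor keeps $L$ and lowers $\tau$ at first order.
So every $w_i>0$.
If $s_{ij}>s_{ij'}$, multiplying these two numbers by $e^{-t}$ and $e^t$ keeps $w_i$ and lowers $T_i$ at first order.
So $s_{ij}=w_i^{1/n}$ for all $j$.
Scaling the radii of each candidate together now varies $w$ freely in $(0,1]^3$.
The $h_i$ stay fixed, and
\[
\tau=\tfrac12(w_1w_2w_3)^{1+1/n}.
\]

\emph{Step 4: three candidates cannot coexist.}
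Relabel so that $h_3$ is the smallest advantage, breaking ties by the smallest $w_i$.
If $h_3=0$, $w_1=1$ or $w_2=1$, then \eqref{eq:dL} is at most zero.
Lowering $w_3$ then lowers $\tau$ at first order without lowering $L$, which is excluded.

So $h_3>0$ and $w_1,w_2<1$.
For fixed $w_3$ we have $L=B_0+B_1w_1+B_2w_2+B_{12}w_1w_2$, where
\[
B_i=(1-w_3)h_i+\tfrac12w_3(h_i-h_3)\qquad(i=1,2).
\]
These two coefficients are positive.
This is clear if $w_3<1$.
If $w_3=1$, then $w_i<w_3$, and the tie rule gives $h_i>h_3$.
Along the curve $(e^tw_1,e^{-t}w_2,w_3)$ the toll is constant, and
\[
L=\text{const}+B_1w_1e^t+B_2w_2e^{-t}
\]
has a positive second derivative.
One of the two directions gains $\Omega(t^2)$, a contradiction. \qed

\medskip
Since $2n=2m+2$, Lemmas~\ref{lem:circuit}, \ref{lem:blank} and \ref{lem:toll} prove Theorem~\ref{thm:main}.

\section{Proof of the parallel convergence theorem}\label{app:game}

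\textit{Proof of Theorem \ref{thm:game}.}
With exact parents, \eqref{eq:utility} becomes $M_r^\star=M-\sum_{j<r}\lambda_jv_jv_j^\dagger$.
Its top eigenvalue $\lambda_r$ is simple, and the base circuit prepares its eigenvector $v_r$.
By Theorem~\ref{thm:main}, every local maximum for $M_r^\star$ has $\rho_r=v_rv_r^\dagger$.
Induction on $r$ proves the claim about equilibria.

For the dynamics, assume inductively that the parents of player $r$ converge in probability.
Let $e_t=\|M_r-M_r^\star\|$ in round $t$.
Since $M\succ0$, the matrix $M_r$ is a bounded continuous function of the parents' states, so $\E e_t\to0$.
Let $F$ be the energy for $M_r^\star$, and define
\[
\Delta(\theta)=\lambda_r-F(\theta),\qquad G(\theta)=\E_\delta\big(F(\theta+\delta)-F(\theta)\big)_+,
\]
with $\delta$ uniform in the ball of radius $\varrho$.
The function $G$ is continuous, and by Theorem~\ref{thm:main} it is positive wherever $\Delta>0$.
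By compactness, for each $\varepsilon>0$ there is $c\in(0,1)$ with $G\ge c(\Delta-\varepsilon)$ everywhere.

The gain that the player observes differs from $d=F(\theta+\delta)-F(\theta)$ by at most $2e_t$.
So $F$ rises by at least $d_+-2e_t$ in round $t$, and
\[
\E\Delta(\theta_{t+1})-\varepsilon\le(1-c)\big(\E\Delta(\theta_t)-\varepsilon\big)+2\E e_t .
\]
Thus $\limsup_t\E\Delta(\theta_t)\le\varepsilon$ for every $\varepsilon>0$.
Since the top eigenvalue is simple, $\rho_r\to v_rv_r^\dagger$ in probability. \qed

\section{Proof of the gradient ascent theorem}\label{app:gd}

We prove Theorem~\ref{thm:gd} with error $6\varepsilon$; rescaling $\varepsilon$ gives the statement.

\textbf{Setup.}
Since $\|M\|\le\sqrt D$, each partial derivative of $f$ is at most $2\sqrt D$ in absolute value.
Encode a grid of base angles by strings $x\in\{0,1\}^b$, with $b=O(m\log(2mD/\varepsilon))$, fine enough that $\max_xf(x)\ge f^\star-\varepsilon$.
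Write $f(x)=c\cdot\varphi(x)$, where $\varphi_a(x)=\tr Q_a\sigma(x)$, so that $|\varphi(x)|\le\sqrt D$.
Set
\[
\nu=\frac1{4b},\qquad R=\Big\lceil\frac{4Db\ln(4b)}{\varepsilon}\Big\rceil,\qquad
\kappa=\frac{\varepsilon^2}{6RD},\qquad \mu=\frac{\varepsilon}{2\sqrt D}.
\]
By the almost isometric embedding of $\ell_2^D$ into $\ell_1^K$ \cite{flm}, there are $K=O(D\kappa^{-2}\log(1/\kappa))$ vectors $g_l\in\R^D$ with
\[
(1-\kappa)|\xi|\le\sum_{l=1}^K|g_l\cdot\xi|\le|\xi|\qquad\text{for all }\xi\in\R^D .
\]
The sum is the support function of $Z=\sum_l[-g_l,g_l]$.
So $Z$ lies between the balls of radii $1-\kappa$ and $1$.

\textbf{The ansatz.}
Every parameter $\theta_j$ is used only through coins of bias $\sin^2\theta_j$, obtained by rotating fresh ancillas.
The biases are
\[
\zeta\in[0,1]^K,\qquad y,y'\in[0,1]^b,\qquad t\in[0,1].
\]
The vector $u=\sum_l(2\zeta_l-1)g_l\in Z$ serves as a guess for $c$.

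A \emph{signed term} is a pair $(a,s)$, where $a$ is uniform in $\{1,\dots,D\}$, $s=\pm1$, and $\E[s\mid a]=u_a/2$.
To draw $s$, choose $l$ with probability $|g_{la}|/2$, flip a $\pm1$ coin of mean $2\zeta_l-1$, and multiply by the sign of $g_{la}$.
With the remaining probability, use a fair sign.

A \emph{test} of $x$ draws a signed term, measures $Q_a$ on a fresh copy of $\sigma(x)$, and passes if the outcome is $s$.
It passes with probability
\[
\pi_u(x)=\frac12+\frac{u\cdot\varphi(x)}{4D}\in\Big[\frac14,\frac34\Big].
\]
Let $\Phi(y)=\E\,\pi_u(x)^R$, where $x$ is drawn from the coins $y$ and each bit is then flipped with probability $\nu/(1+\nu)$.
This is the probability that $x$ passes $R$ tests.
It is affine in each $y_j$, and $\Phi\ge4^{-R}$.
The number
\[
\Xi=\frac14\Big[\Phi(y)+\Phi(y')+t^2+\frac{4^{-R}}{2b}\sum_{j=1}^b\big(y_j^2+y_j'^{\,2}\big)\Big]
\]
is the bias of a coin of polynomial cost, since each of its four terms is.
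Also $|\nabla_u\Xi|\le R$.

With probability $1-\mu$, the ansatz flips the coin $t$, draws $x$ from $y$ on heads and from $y'$ on tails, and outputs $\sigma(x)$.
With probability $\mu(1+\kappa\Xi)/2$, it outputs $(I+sQ_a)/2^q$ for a fresh signed term.
Otherwise it outputs $I/2^q$.
The last two states are simple mixtures of product states.
Deferring measurements gives a circuit ansatz of polynomial size that does not depend on $c$.
Writing $f(y)$ for the mean of $f(x)$ under the coins $y$, its energy is
\begin{equation}\label{eq:F2}
F=(1-\mu)\big[tf(y)+(1-t)f(y')\big]+\frac{\mu}{4D}\,(c\cdot u)\,(1+\kappa\Xi).
\end{equation}

\textit{Proof of (i).}
Let $\theta$ be critical of order two, and let $p=\sin^2\theta_j$ be one of the biases.
The chain rule gives
\begin{equation}\label{eq:kkt}
\partial_pF\le0\ \text{ if }p=0,\qquad \partial_pF\ge0\ \text{ if }p=1,\qquad
\partial_pF=0\text{ and }\partial_p^2F\le0\ \text{ otherwise.}
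\end{equation}

\emph{Step 1: the guess is accurate.}
By \eqref{eq:kkt} for $\zeta$, we have $\nabla_uF\cdot(u'-u)\le0$ for all $u'\in Z$.
Taking $u'=(1-\kappa)c$ gives
\[
(1+\kappa\Xi)(1-\kappa-c\cdot u)\le2\kappa R .
\]
Hence $c\cdot u\ge1-3\kappa R>0$ and $|u-c|^2\le6\kappa R=\varepsilon^2/D$.
It follows that $|u\cdot\varphi(x)-f(x)|\le\varepsilon$ for all $x$.

\emph{Step 2: the other coins are deterministic.}
Because $c\cdot u>0$, the energy \eqref{eq:F2} has a positive second derivative in each of $t$, $y_j$ and $y_j'$.
By \eqref{eq:kkt}, they all lie in $\{0,1\}$.
Let $\hat x$ be the one of $y,y'$ that $t$ selects, and let $x^\circ$ be the idle one.

\emph{Step 3: the idle string is nearly optimal.}
The idle string enters $F$ only through $\Xi$, which has a positive coefficient.
Let $x^{(j)}$ be $x^\circ$ with bit $j$ flipped.
Since $\Phi$ is affine in that bit, \eqref{eq:kkt} gives
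\[
\Phi(x^{(j)})\le\Phi(x^\circ)+4^{-R}/b\le2\Phi(x^\circ).
\]
Write $\Phi(x^\circ)=\sum_x\omega(x)$, where $\omega(x)=(1+\nu)^{-b}\nu^{d(x,x^\circ)}\pi_u(x)^R$ and $d$ is the Hamming distance.
Flipping bit $j$ multiplies every term with $x_j\ne x_j^\circ$ by $1/\nu$.
These terms therefore sum to at most $2\nu\Phi(x^\circ)$.
Summing over $j$,
\[
\sum_{x\ne x^\circ}\omega(x)\le2b\nu\,\Phi(x^\circ)=\tfrac12\Phi(x^\circ).
\]
So $\omega(x^\circ)$ is the largest term, and $\pi_u(x^\circ)^R\ge\nu^b\pi_u(x)^R$ for all $x$.
The logarithm has slope at least $1$ on $(0,1]$, so
\[
\pi_u(x)-\pi_u(x^\circ)\le\frac{b\ln(4b)}{R}\le\frac{\varepsilon}{4D}.
\]
Thus $u\cdot\varphi(x^\circ)\ge u\cdot\varphi(x)-\varepsilon$.
Step~1 and the choice of grid give $f(x^\circ)\ge f^\star-4\varepsilon$.

\emph{Step 4: so is the active string.}
The second term of \eqref{eq:F2} has $t$-derivative at most $\mu/8\le(1-\mu)\varepsilon$ in absolute value.
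By \eqref{eq:kkt} for $t$, we get $f(\hat x)\ge f(x^\circ)-\varepsilon\ge f^\star-5\varepsilon$.
That second term is positive, so $F\ge(1-\mu)f(\hat x)\ge f^\star-6\varepsilon$.
Take $\hat\vartheta$ to be the angles encoded by $\hat x$. \qed

\textit{Proof of (ii).}
We use two standard facts about gradient ascent with a fixed step size in $(0,1/\Lambda)$.
For an analytic function on a compact torus, the iterates converge to a point with zero gradient, by the \L{}ojasiewicz inequality \cite{absil}.
The initial points from which they converge to a point whose Hessian has a positive eigenvalue form a null set, even if such points are not isolated \cite{saddles}.
From every other initial point, the limit is critical of order two. \qed

\textit{Proof of Corollary \ref{cor:excited}.}
Let $E_r$ be the projector onto $\operatorname{span}(v_1,\dots,v_r)$ minus the projector onto the span of $U(\hat\vartheta)|1\rangle,\dots,U(\hat\vartheta)|r\rangle$, with $E_0=0$.
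In the eigenbasis of $M$, the first $r$ diagonal entries of $E_r$ are nonnegative and sum to $\frac12\|E_r\|_F^2$.
The others are nonpositive, and $\tr E_r=0$.
Hence $\tr ME_r\ge\frac g2\|E_r\|_F^2$, and
\[
\varepsilon\ge f^\star-f(\hat\vartheta)\ge\binom{k+1}{2}^{-1}\sum_{r\le k}\tr ME_r\ge\frac{g}{k(k+1)}\sum_{r\le k}\|E_r\|_F^2 .
\]
The $r$-th squared sine equals $\frac12\|E_r-E_{r-1}\|_F^2$, which is at most $\|E_r\|_F^2+\|E_{r-1}\|_F^2$. \qed

\section{Lower bounds}\label{app:lower}

\textit{Proof of Theorem \ref{thm:rank}.}
Restrict to the open set on which $\rho(\theta)$ has its largest rank, which is at most $2^a$.
There the projector onto its support is smooth.
Pick $\theta_0$ at which the differential of this projector has its largest rank.
By the constant rank theorem, the projector equals $\Pi(\xi(\theta))$ near $\theta_0$.
Here $\xi$ is a submersion into $\R^{N'}$ with $N'\le N$ and $\xi(\theta_0)=0$, and $\Pi$ is an immersion.

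Write $\Pi_0=\Pi(0)$ and $\Pi_j=\partial_j\Pi(0)$.
Let $W$ be the sum of the ranges of $\Pi_0$ and of all $\Pi_j\Pi_0$.
Then $\dim W\le(N+1)2^a$.

(i) The span of the supports contains a unit vector $w\perp W$.
Differentiating $\Pi^2=\Pi$ gives $\Pi_j=\Pi_j\Pi_0+\Pi_0\Pi_j$.
So $\Pi_0w=\Pi_jw=0$, and $|\Pi(\xi)w|=O(|\xi|^2)$.
Near $\theta_0$ we have $c\,\Pi\preceq\rho\preceq\Pi$ for some $c>0$.
Therefore
\[
\tr(I-\Pi_0)\rho\ge\tfrac c2\|\Pi-\Pi_0\|_F^2\ge c'|\xi|^2,\qquad
w^\dagger\rho w\le|\Pi w|^2=O(|\xi|^4).
\]
For $M=\Pi_0+Cww^\dagger$ with any $C>0$, the point $\theta_0$ is thus a local maximum with energy $1$.
Since $w$ lies in the span of the supports, some $\theta$ has $w^\dagger\rho(\theta)w>0$.
For large $C$, its energy exceeds $1$.

(ii) Let $\psi_0=\Psi(\theta_0)$.
The states do not all lie in $W$, so by analyticity there is a state $\psi_1=\Psi(\theta_1)\notin W$ within angle $\phi/2$ of $\psi_0$.
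Let $Q$ project onto the orthogonal complement of $\operatorname{span}(\psi_0,\psi_1)$.
The state at $\xi$ is proportional to
\[
\Pi(\xi)\psi_0=\psi_0+v(\xi)+O(|\xi|^2),\qquad v(\xi)=\sum_j\xi_j\Pi_j\psi_0 .
\]
For $\xi\ne0$, the vector $v(\xi)$ is a nonzero element of $W\cap\psi_0^\perp$, because $\Pi$ is an immersion.
Since $W\cap\operatorname{span}(\psi_0,\psi_1)=\mathbb C\psi_0$, we get $Qv(\xi)\ne0$.
So $-\tr Q\Pi(\xi)$ has a strict local maximum at $\xi=0$.

Now take $M=2I-Q+\varepsilon\psi_1\psi_1^\dagger$, whose non-degenerate top eigenstate is $\psi_1$.
For small $\varepsilon>0$, the function $\tr M\Pi(\xi)$ has a local maximum $\xi_\varepsilon$, with $\xi_\varepsilon\to0$ as $\varepsilon\to0$.
A preimage of $\xi_\varepsilon$ is a local maximum of $F$.
Its state differs from $\psi_1$ and lies within angle $\phi$ of it. \qed

\medskip
\textit{Proof of Theorem \ref{thm:order}.}
Let $\Pi_x=|x\rangle\langle x|\otimes I$ for $x\in\{0,1\}^q$, and let $\theta_0$ prepare $|0\rangle$.
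The vector $\chi(\delta)=(I-\Pi_0)\Psi(\theta_0+\delta)$ vanishes at $\delta=0$.
Its Taylor polynomial $v(\delta)$ of degree $s$ therefore takes values in a subspace $V\subseteq\ker\Pi_0$ with
\[
\dim V\le\binom{N+s}{s}-1<2^q-1 .
\]
The ranges of the $\Pi_x$ are mutually orthogonal, so for some $x\ne0$ the range of $\Pi_x$ meets $V$ only in zero.

Consider the Ising Hamiltonian with diagonal entries
\[
H(y)=\sum_{j:\,x_j=0}y_j+\sum_{j<l:\,x_j=x_l=1}(y_j-y_l)^2,\qquad y\in\{0,1\}^q .
\]
It is nonnegative and vanishes exactly at $0$ and $x$, so $H\otimes I$ is positive definite on $V$.
Choose $j_0$ with $x_{j_0}=1$, and put $M(y)=-H(y)+\varepsilon y_{j_0}$.
For small $\varepsilon>0$, the operator $M\otimes I$ is negative definite on $V$.
Since $M(0)=0$, we have $F(\theta_0)=0$ and
\[
F(\theta_0+\delta)=\chi^\dagger(M\otimes I)\chi
\le-c|v|^2+C|v|\,|\delta|^{s+1}+C|\delta|^{2s+2}\le C'|\delta|^{2s+2}.
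\]
So $\theta_0$ is critical of order $2s+1$.
It is not a global maximum, because the ansatz prepares $|x\rangle$, which has energy $\varepsilon$. \qed

\end{document}
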